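\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\bP}{\bar P}
\allowdisplaybreaks

\title{\bf The Limits of Balancing for Exit Indirect Effects:\\ List Estimation and Rank-Constrained Likelihood Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing methods for multiple mediators model three weights in place of the mediator distributions. We determine what a correct model for these weights reveals about the exit indirect effect. We assume finitely many mediator levels, a bounded outcome, strong positivity, and weights that are H\"older smooth of order above $d/2$ in $d$ covariates. Nothing else is restricted. If the mediator of interest is binary, the minimax rate is $n^{-1/2}$. With three or more levels, no estimator is uniformly consistent. At each smooth law we characterize the set of values that no honest procedure can exclude. These values come from critical points of the rank-constrained likelihood of the mediators' contingency table. Under a nondegeneracy condition the set is finite, an honest confidence set converges to it at rate $n^{-1/2}$, and no list with fewer entries is locally uniformly consistent. Under this condition its largest size is two for a mediator with three levels, and $2^{\Theta(K^2)}$ for two mediators with at most $K$ levels each. For continuous mediators, a whole interval can be impossible to exclude, even if the weights are infinitely smooth and do not depend on the covariates.
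\end{abstract}

\section{Introduction}

A treatment often acts through several mediators whose causal order is unknown. The exit indirect effect of \citet{xia} measures the contribution of one of them without requiring an order. Its identifying functional is a weighted mean of the outcome with three weights: an inverse propensity score $\pi$, a ratio $\rho$ between the distributions of the mediator in the two treatment arms, and a ratio $\omega$ that removes the dependence between that mediator and the others.

\citet{liu} propose to learn these weights from balancing equations, which avoids dividing by estimated densities. Their estimator is unbiased when the three weights are correct, under a compatibility condition (their Proposition 13(i) and Assumption 6). However, their balancing equation for $\omega$ still contains an estimated conditional expectation under a mediator distribution. It is natural to ask whether a better method could remove this last ingredient. Is a correct model for the weights enough, if nothing is assumed about how the mediator distributions vary with the covariates?

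In this paper, we show that the answer often lies between yes and no. The weights obey balancing equations that involve no other nuisance function. These equations are nonlinear, and several of their solutions can be statistically indistinguishable. The best possible output is then a \emph{list} of candidate values, one of which is accurate at the parametric rate.

Our results assume a bounded outcome, strong positivity, and weights with H\"older smoothness $\gamma>d/2$ in $d$ covariates. All but the last concern mediators with finitely many levels.
\begin{itemize}
\item We derive the balancing equations and show that they lead to the likelihood equations for a contingency table under a rank constraint (Propositions \ref{prop:bal} and \ref{prop:conv}).
\item At every smooth law, we exhibit a set of values that no honest procedure can exclude (Theorem \ref{thm:lower}). When the solutions of the equations are nondegenerate, this set is finite and an honest confidence set converges to it at rate $n^{-1/2}$ (Theorem \ref{thm:upper}). This gives the exact local list size.
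\item Over these nondegenerate laws, the largest list size is $1$ for a binary mediator, $2$ for a mediator with three levels, and $2^{\Theta(K^2)}$ for two mediators with at most $K$ levels each (Theorem \ref{thm:count}).
\item Over the whole model, the minimax rate is $n^{-1/2}$ for a binary mediator. With three or more levels, no list of fixed length is uniformly consistent (Theorem \ref{thm:global}).
\item For continuous mediators, we construct an interval of indistinguishable values with $\pi$, $\rho$ and the outcome regression known, and with $\omega$ infinitely smooth and free of the covariates (Theorem \ref{thm:cont}).
\end{itemize}

The closest earlier results concern the hardness of testing conditional independence \citep{shah,neykov,sutherland}. In our notation, they show that $\omega\equiv1$ cannot be rejected without restrictions on the marginals. This corresponds to one solution of the likelihood equations, the one of rank one. We determine all the weights that cannot be rejected, show that the others can be, and count the resulting values. Our lower bound uses randomization over small covariate cells, an idea that goes back at least to \citet{robins}. The structure-agnostic bounds of \citet{bala} and \citet{jin} take the accuracy of nuisance estimates as given, whereas our question is whether a correct model can deliver such accuracy.

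The likelihood equations and their numbers of complex solutions were studied by \citet{hrs}, who give upper bounds of order $2^{O(K^2)}$; see also \citet{krs}. We need many \emph{positive real} solutions. Examples with multiple local optima in low-rank problems appear in \citet{oss} and \citet{yalcin}. Our construction adapts the degeneration of matrix multiplication due to \citet{strassen}. To our knowledge, neither the link with balancing nor a $2^{\Omega(K^2)}$ lower bound on the number of local maxima of this likelihood has appeared before. Lists as statistical outputs are familiar from robust learning \citep{csv}, where they are forced by corrupted observations.

Section \ref{sec:model} describes the model. Sections \ref{sec:finite} and \ref{sec:cont} treat finite and continuous mediators, and the Appendix contains the proofs.

\section{Model Description}\label{sec:model}

\subsection{The Exit Indirect Effect}

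We observe $n$ independent copies of $(X,A,U,V,Y)$, with covariates $X\in[0,1]^d$, $d\ge1$, treatment $A\in\{0,1\}$, and outcome $Y\in[-1,1]$. The mediator of interest $U$ has $K\ge2$ levels. The variable $V$ collects the other mediators and has $L\ge2$ levels. Write $Z=(A,U,V)$ and $\mu(u,v,x)=E[Y\mid A=1,U=u,V=v,X=x]$.

A \emph{table} $t$ is a strictly positive probability distribution for $Z$. Given $t$, let $p$ be the $K\times L$ matrix of probabilities of $(U,V)$ given $A=1$. Let $p_1$ and $r$ be its row and column margins, and let $p_0$ be the distribution of $U$ given $A=0$. The \emph{weights} of $t$ are $\theta(t)=(\pi,\rho,\omega)$, where
\[
\pi=\frac1{t(A=1)},\qquad \rho(u)=\frac{p_0(u)}{p_1(u)},\qquad \omega(u,v)=\frac{p_1(u)r(v)}{p(u,v)}.
\]
For a law $P$, let $t_x$ be the table given $X=x$, and put $\theta_P(x)=\theta(t_x)$. The parameter of interest is
\[
\Delta(P)=E\Big[\sum_{u,v}\{p_1(u\mid X)-p_0(u\mid X)\}\,r(v\mid X)\,\mu(u,v,X)\Big]=E\big[W(Z;\theta_P(X))\,Y\big],
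\]
where $W(a,u,v;\theta)=a\pi\{1-\rho(u)\}\omega(u,v)$. It equals the exit indirect effect through $U$ under the causal assumptions of \citet{xia}, which play no further role here.

\subsection{A Model for the Weights}

Fix $\gamma>d/2$, $\epsilon>0$ and $B<\infty$. Let $\|\cdot\|_\gamma$ be the H\"older norm on $[0,1]^d$, as in \citet[Section 2.7.1]{vw}. The model $\cM$ consists of the laws for which some version of $t_x$ satisfies the following.

\begin{assumption}
For all $x$, every entry of $t_x$ is at least $\epsilon$. Every coordinate of $\theta_P$ has $\|\cdot\|_\gamma$-norm at most $B$.
\end{assumption}

No smoothness is required of $p_0$, $p_1$, $r$, $\mu$, or the law of $X$. A closed random set $\hat S\subset\mathbb R$ is \emph{honest} at level $1-\alpha$ if $P^n(\Delta(P)\in\hat S)\ge1-\alpha$ for all $P\in\cM$.

We require coverage over all of $\cM$ and measure precision near smooth laws. A \emph{reference law} is a law $\bP\in\cM$ under which $X$ has a positive Lebesgue density and both $t_x$ and $\mu$ have finite $\|\cdot\|_\gamma$-norm as functions of $x$. Nearness is measured by the worst imbalance
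\[
\|Q-P\|_\cH=\sup_{\varphi\in\cH}|E_Q\varphi-E_P\varphi|,
\]
where $\cH$ consists of the functions $h(Z,X)+h'(Z,X)Y$ with $\|h(z,\cdot)\|_\gamma,\|h'(z,\cdot)\|_\gamma\le1$ for all $z$. A H\"older ball has sup-norm entropy $O(\eta^{-d/\gamma})$ at radius $\eta$. Hence the empirical measure $P_n$ satisfies
\begin{equation}\label{eq:emp}
E\|P_n-P\|_\cH\le c_0n^{-1/2}\qquad\text{for every }P,
\end{equation}
with $c_0$ depending only on $K,L,d,\gamma$ \citep[Theorems 2.7.1 and 2.14.2]{vw}.

\section{Finite-Mediator Case}\label{sec:finite}

\subsection{Balancing Without the Mediator Distributions}

If $t_x$ oscillates faster than the sample can resolve, the data reveal only its local average. Accordingly, we call $\theta$ \emph{admissible} for a table $t$ if $t$ is a convex combination of tables $t'\ge\epsilon$ that all satisfy $\theta(t')=\theta$.

\begin{proposition}\label{prop:bal}
If $\theta=(\pi,\rho,\omega)$ is admissible for $t$, then for all $u,u',v,v'$,
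\begin{equation}\label{eq:bal}
\begin{aligned}
&E_t[A\pi-1]=0,\qquad E_t\big[I(U=u)\{A(\pi-1)\rho(U)-(1-A)\}\big]=0,\\
&E_t\big[A\,I(V=v)\{\omega(U,V)g(U)-1\}\big]=0\quad\text{for }g\in\{1,\ \rho,\ 1/\omega(\cdot,v')\},\\
&E_t\big[A\,I(U=u)\{\omega(U,V)g(V)-1\}\big]=0\quad\text{for }g\in\{1,\ 1/\omega(u',\cdot)\}.
\end{aligned}
\end{equation}
Consequently, $\pi$ and $\rho$ are those of $t$, and the matrices $q=p_1r^\top/\omega$ and $C=p/q-1$, with division and subtraction taken entrywise, satisfy
\begin{equation}\label{eq:crit}
q^\top C=0,\qquad Cq^\top=0,\qquad p_0^\top C=0.
\end{equation}
\end{proposition}

The test functions in \eqref{eq:bal} are built from the weights themselves, so no auxiliary regression is needed. To interpret \eqref{eq:crit}, note that $C$ is the gradient of the log-likelihood
\[
\ell_p(q)=\sum_{u,v}\{p(u,v)\log q(u,v)-q(u,v)\}.
\]
The manifold of matrices with the rank of $q$ has tangent space $\{Gq+qH\}$ at $q$, where $G$ and $H$ are arbitrary square matrices. The first two equations in \eqref{eq:crit} therefore say that $q$ is a critical point of $\ell_p$ on this manifold.

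Let $\cS(t)$ be the set of positive matrices $q$ that solve \eqref{eq:crit}. It always contains $q=p$, which gives $\theta(t)$. Every solution close enough to $p$ gives admissible weights too.

\begin{proposition}\label{prop:conv}
Suppose that $t\ge5\epsilon$, $q\in\cS(t)$, and the singular values of $C$ sum to at most $1/4$. Then $(\pi,\rho,p_1r^\top/q)$ is admissible for $t$, where $\pi$ and $\rho$ are those of $t$.
\end{proposition}

The contribution to $E[WY]$ from a covariate value with table $t$ and solution $q$ is
\begin{equation}\label{eq:value}
\sum_{u,v}\{p_1(u)-p_0(u)\}\,r(v)\,\{1+C(u,v)\}\,\mu(u,v).
\end{equation}
We call $t$ \emph{regular} if the map $q\mapsto(q^\top C,Cq^\top,p_0^\top C)$ has an injective derivative at every $q\in\cS(t)$. A reference law is regular if $t_x$ is regular for every $x$.

\begin{proposition}\label{prop:generic}
Almost every positive probability matrix $p$ is \emph{generic} in the following sense: at each positive solution of $q^\top C=0$, $Cq^\top=0$, we have $\operatorname{rank}q+\operatorname{rank}C=\min(K,L)$, and the derivative of $q\mapsto(q^\top C,Cq^\top)$ is injective. Every table with generic $p$ is regular, whatever $p_0$ is. Every regular table has $|\cS(t)|\le4^{KL}$.
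\end{proposition}

\subsection{Theoretical Analysis}

For a reference law $\bP$, let $\Theta(\bP)$ be the set of functions $\theta$ whose coordinates have $\|\cdot\|_\gamma$-norm at most $B$ and such that $\theta(x)$ is admissible for $t_x$ at every $x$. Define
\[
\cI(\bP)=\big\{E_{\bP}[W(Z;\theta(X))\,Y]:\ \theta\in\Theta(\bP)\big\}.
\]
This set contains $\Delta(\bP)$.

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\bP$ be a reference law, $\delta\in\cI(\bP)$, $n\ge1$ and $\eta>0$. There is a prior $\Lambda$ on laws $Q\in\cM$ with $|\Delta(Q)-\delta|\le\eta$ and $\|Q-\bP\|_\cH\le\eta$ such that $\int Q^n\,d\Lambda(Q)$ is within $\eta$ of $\bP^n$ in total variation. These laws have the same $\pi$, $\rho$, $\mu$ and covariate distribution as $\bP$. Consequently, for every $n$:
\begin{enumerate}[label=(\alph*)]
\item Every honest set at level $1-\alpha$ satisfies $\bP^n(\delta\in\hat S)\ge1-\alpha$ for each $\delta\in\cI(\bP)$.
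\item Suppose $\cI(\bP)$ contains $N\ge2$ points at mutual distance at least $3\kappa>0$. Then any $N-1$ estimators $\hat\Delta_1,\dots,\hat\Delta_{N-1}$ satisfy
\[
\sup_{Q\in\cM:\ \|Q-\bP\|_\cH\le n^{-1/2}}Q^n\Big(\min_j|\hat\Delta_j-\Delta(Q)|>\kappa\Big)\ge\frac1N.
\]
\end{enumerate}
\end{theorem}

\subsubsection{A Matching Confidence Set}

We use a neighborhood construction in the style of \citet{donoho}:
\[
\hat S_n=\text{the closure of }\big\{\Delta(Q):\ Q\in\cM,\ \|Q-P_n\|_\cH<(c_0/\alpha+2)n^{-1/2}\big\}.
\]
It does not require knowledge of $\bP$ or of the size of $\cI(\bP)$. We make no claim about its computational cost.

\begin{theorem}\label{thm:upper}
The set $\hat S_n$ is honest at level $1-\alpha$. If $\bP$ is a regular reference law, then
\[
|\cI(\bP)|\le\min_x|\cS(t_x)|\le4^{KL}.
\]
In that case there is a constant $c$, depending on $\bP$, $\alpha$ and $\cM$, such that the following holds. For every $n$ and every $P\in\cM$ with $\|P-\bP\|_\cH\le n^{-1/2}$, with $P^n$-probability at least $1-\alpha$, the set $\hat S_n$ contains $\Delta(P)$ and is within Hausdorff distance $cn^{-1/2}$ of $\cI(\bP)$.
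\end{theorem}

Let $N=|\cI(\bP)|$ at a regular reference law. Cover $\hat S_n$ by $N$ intervals of the smallest common length and report their centers. With probability at least $1-\alpha$, one center is within $cn^{-1/2}$ of the truth. By Theorem \ref{thm:lower}(b), $N-1$ numbers cannot even be uniformly consistent over the same neighborhood. Thus $N$ is the exact local list size.

\begin{remark}
For almost every table, $\cS(t)=\{p\}$, because each of the finitely many other critical points imposes a nontrivial linear condition on $p_0$. A regular reference law with such a table at even one $x$ has $N=1$. The exceptional tables nevertheless matter. If $t=E[t']$ is an average of tables with common weights, then $\omega(u,v)p(u,v)=E[p_1'(u)r'(v)]$, so
\[
C(u,v)=\frac{\operatorname{Cov}\{p_1'(u),r'(v)\}}{p_1(u)r(v)}.
\]
Whenever unresolved variation in the two margins is correlated, the averaged table is therefore exceptional.
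\end{remark}

\subsubsection{The Size of the List}

Let $N(K,L)$ be the largest value of $|\cI(\bP)|$ over all $\epsilon$ and $B$ and all regular reference laws in which $U$ has at most $K$ levels and $V$ has at most $L$ levels. Unweighted low-rank approximation of a generic $K\times K$ matrix has one critical point for each subset of the singular values, which might suggest a count of order $2^K$. The likelihood can have far more.

\begin{proposition}\label{prop:many}
For every integer $m\ge1$ and every $\zeta>0$, there is a generic probability matrix $p$ of size $(8m+4)\times(8m+4)$ such that $\ell_p$, restricted to positive matrices of rank $6m+3$, has at least $2^{\lceil m^2/2\rceil}$ local maxima with $\max_{u,v}|C(u,v)|\le\zeta$.
\end{proposition}

\begin{theorem}\label{thm:count}
For every $L\ge2$, $N(2,L)=1$ and $N(3,L)=2$. For $K\ge24$,
\[
\frac12\Big\lfloor\frac{K-8}{16}\Big\rfloor^2\le\log_2N(K,K)\le2K^2.
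\]
The lower bounds are attained with weights that do not depend on $x$.
\end{theorem}

In particular, the lower bounds persist when the weights are known to follow the finite-dimensional model in which they are constant in $x$.

\subsubsection{Global Minimax Risk}

We now drop regularity and consider the whole model.

\begin{theorem}\label{thm:global}
Suppose $B\ge2$ and $\epsilon\le1/(160KL)$.
\begin{enumerate}[label=(\alph*)]
\item If $K=2$, then $\inf_{\hat\Delta}\sup_{P\in\cM}E_P|\hat\Delta-\Delta(P)|\asymp n^{-1/2}$, with constants depending on $\cM$.
\item If $K\ge3$, there is a reference law $\bP$, with $t_x$ and $\mu$ infinitely differentiable in $x$, such that $\cI(\bP)$ contains an interval $J$ of positive length. Hence no list of fixed length is uniformly consistent over $\cM$. For every $n$, each honest set at level $1-\alpha$ has expected Lebesgue measure at least $(1-\alpha)|J|$ under $\bP$.
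\end{enumerate}
\end{theorem}

The estimator in part (a) is given in the Appendix. It combines defensive forecasting \citep{vovk,perdomo} with chaining over experts \citep{cbl99}.

\begin{remark}
These results do not contradict \citet{liu}. If the three weights are \emph{known}, the sample mean of $WY$ is root-$n$ consistent. The obstruction concerns learning $\omega$. It also concerns uniform guarantees only, since $\Delta(P)$ is a function of the observed law $P$.
\end{remark}

\section{Continuous-Mediator Case}\label{sec:cont}

Now let $U,V\in[0,1]$, and define the weights and $\Delta$ using densities. The interval in Theorem \ref{thm:global}(b) is built from weights that vary with $x$. With continuous mediators, no such variation is needed.

\begin{theorem}\label{thm:cont}
There are a family of laws $\cM_c$, a member $\bP$, and an interval $J$ of positive length with the following properties.
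\begin{enumerate}[label=(\alph*)]
\item Throughout $\cM_c$, $X$ is uniform, $\pi=2$, $\mu(u,v,x)=uv$, and $\rho$ is one fixed smooth function of $u$. The densities of $(U,V)$ given $(A,X)$ lie in $[1/6,3]$. The weight $\omega$ does not depend on $x$, and each of its derivatives is bounded uniformly over $\cM_c$.
\item For every $n$, each closed confidence set with coverage $1-\alpha$ over $\cM_c$ contains each point of $J$ with $\bP^n$-probability at least $1-\alpha$. Its expected Lebesgue measure under $\bP$ is thus at least $(1-\alpha)|J|$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Under strong positivity and with a bounded outcome, H\"older smoothness of order above $d/2$ for the three weights suffices for root-$n$ estimation of the exit effect through a binary mediator, when the other mediators have finitely many levels. From three levels on, uniformly consistent point estimation needs further information, such as the model for the mediator distribution that enters the balancing equation of \citet{liu}. Without it, the attainable target near a regular reference law is a finite list, which can be estimated at the parametric rate and cannot be shortened. The constant in $\log N(K,K)\asymp K^2$ remains open, as does the order of $N(K,L)$ when $L$ is much larger than $K\ge4$.

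\appendix
\section{Proofs}

We write $\circ$ for the entrywise product and $\one$ for a vector of ones. Two elementary facts are used repeatedly. First, since $p-q=q\circ C$, the diagonal entries of $Cq^\top=0$ and $q^\top C=0$ give
\begin{equation}\label{eq:margins}
q\one=p_1,\qquad q^\top\one=r,\qquad\text{and hence}\qquad p_1^\top C=0.
\end{equation}
Second, for positive vectors $y,w,w'$ of the same length,
\begin{equation}\label{eq:mono}
\langle y/w-y/w',\,w-w'\rangle=-\sum_i\frac{y_i(w_i-w_i')^2}{w_iw_i'},\quad\text{which vanishes only if }w=w'.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bal}]
The equations \eqref{eq:bal} are linear in $t$, so it suffices to check them when $\theta=\theta(t)$. The first line is immediate. Since $p\circ\omega=p_1r^\top$, the second line reduces to $\sum_up_1(u)g(u)=1$. For the three choices of $g$, the summand is $p_1(u)$, $p_0(u)$ or $p(u,v')/r(v')$, so this holds. The third line is symmetric.

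Now let $\theta$ be any positive solution of \eqref{eq:bal}. The first line determines $\pi$ and $\rho$. We have $p\circ\omega=(p_1r^\top)\circ(1+C)$. Up to positive factors depending only on $t$, the remaining equations therefore state that the following vanish:
\[
p_1^\top C,\quad p_0^\top C,\quad Cr,\quad F_1=q^\top C+(q^\top\one-r)\one^\top,\quad F_2=Cq^\top+\one(q\one-p_1)^\top.
\]
Equation \eqref{eq:crit} follows from the identities
\begin{equation}\label{eq:ident}
q^\top C=F_1-\{F_1r-q^\top(Cr)\}\one^\top,\qquad Cq^\top=F_2-\one\{p_1^\top F_2-(p_1^\top C)q^\top\},
\end{equation}
which hold for every positive $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
The case $C=0$ is trivial. Otherwise, take a singular value decomposition $C=\sum_j\sigma_ja_jb_j^\top$ with $\sigma_j>0$, and put $\nu=\sum_j\sigma_j$. Let $(f,g)$ equal each of $\pm\sqrt\nu(a_j,b_j)$ with probability $\sigma_j/(2\nu)$. Then $Ef=0$, $Eg=0$, $E[fg^\top]=C$, and all entries of $f$ and $g$ lie in $[-1/2,1/2]$. By \eqref{eq:crit}, $q^\top f=0$, $qg=0$ and $p_0^\top f=0$. Define
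\[
t'(1,u,v)=t(A=1)\,q(u,v)\{1+f(u)\}\{1+g(v)\},\qquad t'(0,u,v)=t(0,u,v)\{1+f(u)\}.
\]
By \eqref{eq:margins}, $t'$ is a table with the same treatment probability as $t$, and with margins $p_1\circ(1+f)$, $r\circ(1+g)$ and $p_0\circ(1+f)$. Thus $\theta(t')=(\pi,\rho,p_1r^\top/q)$. Also $E[t']=t$, because $q\circ(1+C)=p$. Finally, $q\ge4p/5$, so $t'\ge t/5\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
For the first claim we may assume $K\ge L$. The real pairs $(q,C)$ with $q^\top C=0$, $Cq^\top=0$, $\operatorname{rank}q=s$ and $\operatorname{rank}C=k$ form a manifold of dimension
\[
s(K+L-s)+k(K+L-2s-k)=(s+k)(K+L-s-k).
\]
Here $s+k\le L$, so the dimension is at most $KL$, with equality exactly when $s+k=L$. Apply Sard's theorem to $\Psi(q,C)=q+q\circ C$ on each of these manifolds. Outside a null set of $p$, every preimage has $s+k=L$, and the derivative of $\Psi$ is injective on the tangent space there. The set of critical values is a cone, so it is also null within the probability simplex.

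At such a preimage, choose orthonormal bases in which $q=\operatorname{diag}(q_0,0)$ and $C=\operatorname{diag}(0,C_0)$, with $q_0$ invertible and $C_0$ of full column rank $L-s$. The linearization of $q^\top C=0$, $Cq^\top=0$ includes the block equations
\[
q_0^\top\dot C_{11}=0,\quad \dot q_{21}^\top C_0+q_0^\top\dot C_{12}=0,\quad \dot C_{21}q_0^\top+C_0\dot q_{12}^\top=0,\quad C_0\dot q_{22}^\top=0.
\]
A solution is determined by $\dot q_{11},\dot q_{12},\dot q_{21},\dot C_{22}$. The solution space thus has dimension at most $KL$ and equals the tangent space. A null vector of the derivative of $q\mapsto(q^\top C,Cq^\top)$, with $C=p/q-1$, gives a tangent vector along which $\Psi$ has zero derivative. It must be zero. This proves the first two claims.

For the count, regard \eqref{eq:crit} and $\Psi(q,C)=p$ as equations of degree at most two in $2KL$ unknowns. For regular $t$, their Jacobian is injective at every member of $\cS(t)$. Given finitely many members, we can choose $2KL$ linear combinations of the equations whose Jacobian is nonsingular at all of them. B\'ezout's theorem bounds their number by $2^{2KL}$. For generic $p$, the same argument applies with the equation $p_0^\top C=0$ omitted.
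\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Put $k=2m+1$.

\medskip\noindent\textbf{Step 1: Many isolated matrix completions.}
For each triple $i<j<l$ in $\{-m,\dots,m\}$ with $i+j+l=0$, draw the directed edges $i\to j\to l\to i$. There are $T=m+2\lfloor(m-1)^2/4\rfloor=\lceil m^2/2\rceil$ triples. Two members determine the third, so no pair of vertices is joined twice, in either direction. Let $a(i,j)=i^2+4ij+j^2$, and note that
\[
a(i,j)+a(j,l)+a(l,i)=2(i+j+l)^2\qquad\text{for all }i,j,l.
\]
Attach an unknown $y_{ij}$ to each edge. For $s>0$, let $H$ be the $k\times k$ matrix with $H_{ij}=s^{a(i,j)}y_{ij}$ on edges and zeros elsewhere. Consider the square system
\begin{equation}\label{eq:complete}
s^{a(l,i)}\lambda^{-2}\big[(I-\lambda H)^{-1}\big]_{il}=1\qquad\text{for every edge }l\to i.
\end{equation}
Since $i\ne l$ and $H_{il}=0$, the left side extends smoothly to $\lambda=0$, where it equals
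\[
\sum_{j:\ i\to j\to l}s^{2(i+j+l)^2}y_{ij}y_{jl}.
\]
This is a polynomial in $s$. At $s=0$, the system separates into one copy of $y_1y_2=y_2y_3=y_3y_1=1$ for each triple. Each copy has the two solutions $\pm(1,1,1)$, with Jacobian determinant $\pm2$. Applying the implicit function theorem first in $s$ and then in $\lambda$, we find $s,\lambda>0$ for which \eqref{eq:complete} has $2^T$ distinct isolated real solutions. Each gives a matrix
\[
R^b=\begin{pmatrix}I-\lambda H&I\\ I&(I-\lambda H)^{-1}\end{pmatrix},\qquad b=1,\dots,2^T,
\]
in the manifold $\mathcal R$ of $2k\times2k$ matrices of rank $k$.

These matrices agree on the following set $\Omega$ of entries: both off-diagonal blocks, the non-edge entries of the upper-left block, and the entries $(i,l)$ of the lower-right block with $l\to i$. A matrix with identity off-diagonal blocks has rank $k$ exactly when its diagonal blocks are inverses. Hence a member of $\mathcal R$ with these entries on $\Omega$ corresponds to a solution of \eqref{eq:complete}, and each $R^b$ is isolated among such members.

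\medskip\noindent\textbf{Step 2: Weighted least squares.}
Let $f_w(R)=\sum_{i,j}w_{ij}(R_{ij}-R^1_{ij})^2$. When $w$ is the indicator of $\Omega$, Step 1 provides disjoint compact neighborhoods $\mathcal K_b$ of $R^b$ in $\mathcal R$ such that
\begin{equation}\label{eq:wells}
\min_{\mathcal K_b}f_w<\min_{\partial\mathcal K_b}f_w\qquad\text{for every }b.
\end{equation}
These inequalities survive small changes and positive rescalings of $w$. We can therefore take $w_{ij}=1/D_{ij}$, where $D$ is an invertible matrix with positive entries that sum to $1/4$.

\medskip\noindent\textbf{Step 3: The likelihood.}
Index $4k$ rows by $(i,\sigma)$ and $4k$ columns by $(j,\tau)$, with $1\le i,j\le2k$ and $\sigma,\tau\in\{-1,1\}$. For small $\eta>0$, set
\begin{align*}
p\big((i,\sigma),(j,\tau)\big)&=[D+\eta\sigma\tau R^1]_{ij},\\
q\big((i,\sigma),(j,\tau)\big)&=\big[D+\eta G_0+\eta\tau G_1+\eta\sigma G_2+\eta\sigma\tau\{R+\eta G_2(D+\eta G_0)^{-1}G_1\}\big]_{ij}.
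\end{align*}
Then $p$ is a positive probability matrix. In the bases $(1,\sigma)$ and $(1,\tau)$, $q$ is a $2\times2$ block matrix whose leading block is $D+\eta G_0$, with Schur complement $\eta R$. Thus $(G_0,G_1,G_2,R)$, with $D+\eta G_0$ invertible and $R\in\mathcal R$, parametrizes an open subset of the matrices of rank $3k$ homeomorphically.

Let $\mathcal B$ be the closed unit ball for $(G_0,G_1,G_2)$. Uniformly on each $\mathcal B\times\mathcal K_b$, we have $q>0$, $C=O(\eta)$, and $\ell_p(p)-\ell_p(q)=\sum(q-p)^2/(2p)+O(\eta^3)$. Summing over the signs gives
\[
\frac{\ell_p(p)-\ell_p(q)}{2\eta^2}=f_w(R)+\sum_{e=0}^2\sum_{i,j}\frac{(G_e)_{ij}^2}{D_{ij}}+O(\eta).
\]
By \eqref{eq:wells}, for small $\eta$ the maximum of $\ell_p$ over the image of $\mathcal B\times\mathcal K_b$ strictly exceeds its maximum over the boundary. Fix such an $\eta$ with $\max|C|<\zeta$ on these $2^T$ disjoint compact images. Both strict inequalities persist when $p$ is replaced by a nearby generic probability matrix, which exists by Proposition \ref{prop:generic}. Each image then contains a local maximum.
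\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\theta\in\Theta(\bP)$ give the value $\delta$. By Carath\'eodory's theorem, $t_x$ is a convex combination of $2KL$ tables that are at least $\epsilon$ and have weights $\theta(x)$. The set of pairs consisting of $x$ and such a decomposition is compact, so it has a Borel section. We can thus write $t_x=\int_0^1t_{x,\xi}\,d\xi$, where $t_{x,\xi}\ge\epsilon$ is jointly measurable and $\theta(t_{x,\xi})=\theta(x)$.

Partition $[0,1]^d$ into $M$ cells of probability $1/M$, and draw independent uniform variables $\xi_1,\dots,\xi_M$. Define $Q_\xi$ by using the table $t_{x,\xi_j}$ on cell $j$, and keeping the law of $X$ and the law of $Y$ given $(Z,X)$ from $\bP$. Then $Q_\xi\in\cM$ has weights $\theta$. Its $\pi$ and $\rho$ equal those of $\bP$ by Proposition \ref{prop:bal}.

With probability at least $1-n^2/M$, the $n$ covariates fall in distinct cells. Given such covariates, integrating over $\xi$ yields exactly the conditional law of the sample under $\bP$. Hence the mixture of $Q_\xi^n$ is within $n^2/M$ of $\bP^n$ in total variation.

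For bounded $\varphi$, the variable $E_{Q_\xi}\varphi$ is a sum of $M$ independent terms. It has mean $E_{\bP}\varphi$ and variance at most $\|\varphi\|_\infty^2/M$. Apply this to $W(Z;\theta(X))Y$ and to finite sup-norm nets of $\cH$. As $M\to\infty$, we obtain $\Delta(Q_\xi)\to\delta$ and $\|Q_\xi-\bP\|_\cH\to0$ in probability. For large $M$, conditioning on both errors being at most $\eta$ gives $\Lambda$.

For (a), honesty implies $\bP^n\{\operatorname{dist}(\delta,\hat S)\le\eta\}\ge1-\alpha-\eta$. Let $\eta\downarrow0$ and use that $\hat S$ is closed. For (b), on every sample at least one of the $N$ points is at distance at least $3\kappa/2$ from all $N-1$ estimates. For one of the points, this has $\bP^n$-probability at least $1/N$. Use the prior for that point and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The functionals $\varphi\mapsto E_Q\varphi$ are uniformly Lipschitz on the totally bounded class $\cH$. So $\cM$ is separable under $\|Q-Q'\|_\cH+|\Delta(Q)-\Delta(Q')|$, and $\hat S_n$ is measurable because a countable dense subset of $\cM$ defines the same set. By \eqref{eq:emp}, the event $\mathcal E=\{\|P_n-P\|_\cH\le c_0/(\alpha\sqrt n)\}$ has probability at least $1-\alpha$. On it, $\Delta(P)\in\hat S_n$. This proves honesty. From now on, $\bP$ is a regular reference law with tables $t_x$.

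\medskip\noindent\textbf{Step 1: Finiteness.}
Each $\theta\in\Theta(\bP)$ gives a continuous function $q(x)\in\cS(t_x)$. Suppose two such functions agree at $x_0$. Choose $KL$ of the equations \eqref{eq:crit} with nonsingular Jacobian there. By the implicit function theorem, the two functions agree near $x_0$. Their coincidence set is open and closed, so they agree everywhere. Thus $|\Theta(\bP)|\le\min_x|\cS(t_x)|$.

\medskip\noindent\textbf{Step 2: Localization.}
We claim that if $Q_j\in\cM$ and $\|Q_j-\bP\|_\cH\to0$, then the sup-norm distance from $\theta_{Q_j}$ to $\Theta(\bP)$ tends to zero. H\"older balls are compact in sup norm, so it suffices to show that every uniform limit $\theta$ of a subsequence belongs to $\Theta(\bP)$.

Fix $x_0$. Let $\mathcal C_\eta$ be the compact convex hull of the tables $t'\ge\epsilon$ with $|\theta(t')-\theta(x_0)|\le\eta$. For $\eta>0$, take a smooth $\phi\ge0$ with $\phi(x_0)>0$ and support close to $x_0$. For large $j$ in the subsequence, the table
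\[
z\mapsto E_{Q_j}[\phi(X)I(Z=z)]\big/E_{Q_j}\phi(X)
\]
lies in $\mathcal C_\eta$. So does its limit $E_{\bP}[\phi(X)t_X]/E_{\bP}\phi(X)$. Shrinking the support gives $t_{x_0}\in\mathcal C_\eta$. By Carath\'eodory's theorem and compactness, $\bigcap_{\eta>0}\mathcal C_\eta=\mathcal C_0$. Hence $\theta(x_0)$ is admissible for $t_{x_0}$, which proves the claim.

\medskip\noindent\textbf{Step 3: A Lipschitz bound.}
We show that
\begin{equation}\label{eq:lip}
\operatorname{dist}\{\Delta(Q),\cI(\bP)\}\lesssim\|Q-\bP\|_\cH\qquad\text{for all }Q\in\cM.
\end{equation}
Put $D=\|Q-\bP\|_\cH$. Since $\Delta$ is bounded, we may assume that $D$ is small. By Step 2, there is $\theta^*\in\Theta(\bP)$ for which $\beta=\theta_Q-\theta^*$ is uniformly small. By Step 1, the constants below can be chosen independently of $\theta^*$. All weights lie in a fixed compact box in the positive orthant, and products and smooth functions of H\"older functions are H\"older.

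Write \eqref{eq:bal} as $E_t\psi(Z;\theta)=0$, and define
\[
e(x)=E_{t_x}\psi(Z;\theta_Q(x)),\qquad \Gamma(x)=E_{t_x}\partial_\theta\psi(Z;\theta^*(x)).
\]
The matrix $\Gamma(x)$ is injective. Indeed, the first line of \eqref{eq:bal} forces a null vector to have zero $\pi$ and $\rho$ components. Differentiating \eqref{eq:ident} at the solution then shows that the induced change in $q$ solves the linearization of \eqref{eq:crit}, so it is zero by regularity. By continuity, the smallest singular value of $\Gamma(x)$ is bounded away from zero. Taylor expansion gives
\begin{equation}\label{eq:taylor}
e=\Gamma\beta+O(|\beta|^2),\qquad\text{and so}\qquad|\beta|\lesssim|e|.
\end{equation}

Since $E_Q[\psi(Z;\theta_Q(X))\mid X]=0$, every vector-valued H\"older function $h$ satisfies
\begin{equation}\label{eq:imb}
\big|E_{\bP}[h^\top e]\big|=\big|(E_{\bP}-E_Q)[h(X)^\top\psi(Z;\theta_Q(X))]\big|\lesssim\|h\|_\gamma D.
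\end{equation}
The function $e$ itself has bounded H\"older norm. Taking $h=e$ yields $E_{\bP}|\beta|^2\lesssim E_{\bP}|e|^2\lesssim D$.

Next, let $b(x)=E_{\bP}[\partial_\theta W(Z;\theta^*(x))Y\mid X=x]$, which is H\"older because $t_x$, $\mu$ and $\theta^*$ are. Take $h=\Gamma(\Gamma^\top\Gamma)^{-1}b$ in \eqref{eq:imb}. By \eqref{eq:taylor}, $h^\top e=b^\top\beta+O(|\beta|^2)$, so $|E_{\bP}[b^\top\beta]|\lesssim D$. Therefore
\begin{align*}
\Delta(Q)&=E_{\bP}[W(Z;\theta_Q(X))Y]+O(D)\\
&=E_{\bP}[W(Z;\theta^*(X))Y]+E_{\bP}[b^\top\beta]+O(E_{\bP}|\beta|^2+D)=E_{\bP}[W(Z;\theta^*(X))Y]+O(D),
\end{align*}
which proves \eqref{eq:lip}.

\medskip\noindent\textbf{Step 4: The confidence set.}
Suppose that $\|P-\bP\|_\cH\le n^{-1/2}$ and $\mathcal E$ holds. Every $Q$ in the definition of $\hat S_n$ satisfies $\|Q-\bP\|_\cH\le(2c_0/\alpha+3)n^{-1/2}$. By \eqref{eq:lip}, every point of $\hat S_n$ is within $cn^{-1/2}$ of $\cI(\bP)$. Conversely, every $Q\in\cM$ with $\|Q-\bP\|_\cH<n^{-1/2}$ enters that definition. Theorem \ref{thm:lower} then gives $\cI(\bP)\subset\hat S_n$.
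\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
\textbf{Upper bounds.} Theorem \ref{thm:upper} gives $N(K,K)\le4^{K^2}$. Now let $U$ have at most three levels. If $p_0=p_1$ at every $x$, then $\cI(\bP)=\{0\}$ by \eqref{eq:value}. Otherwise, fix an $x$ with $p_0\ne p_1$. It suffices to bound $|\cS(t_x)|$.

By \eqref{eq:crit} and \eqref{eq:margins}, the columns of $C$ are orthogonal to the linearly independent vectors $p_0$ and $p_1$. With two levels, this forces $C=0$. With three levels, the columns lie on one fixed line. If $C\ne0$, then $q^\top C=0$ makes every column of $q$ orthogonal to that line. For two solutions with $C,C'\ne0$, each column of $C-C'$ is thus orthogonal to the corresponding column of $q-q'$. By \eqref{eq:mono}, $q=q'$. So there is at most one solution besides $q=p$.

\medskip\noindent\textbf{Splitting rows.}
Let $p$ be a generic square probability matrix. Form $\tilde p$ by replacing each of some rows $u$ by two rows $(u,\xi)$, $\xi=\pm1$, each equal to half the original. We claim that any table with treated part $\tilde p$ is regular.

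Let $(\tilde q,\tilde C)$ be a positive solution of the first two equations in \eqref{eq:crit} for $\tilde p$. Every row of $\tilde C$ is orthogonal to every row of $\tilde q$, so \eqref{eq:mono} shows that twin rows of $\tilde q$ are equal. Hence $\tilde q$ is obtained by splitting a critical point $q$ for $p$, and $\tilde C$ by repeating rows of $C$. Conversely, each critical point for $p$ splits to one for $\tilde p$.

Take a solution of the linearized equations at $\tilde q$. Let $a$ and $b$ be the differences between a pair of twin rows in the perturbations of $\tilde q$ and $\tilde C$, respectively. Subtracting twin rows, and then twin columns, in the linearization of $\tilde C\tilde q^\top=0$ shows that $b$ is orthogonal to the rows of $q$, and $a$ to the rows of $C$. These two row spaces are orthogonal complements because $p$ is generic and square. Thus $\langle a,b\rangle=0$. But $b$ is the entrywise product of $a$ and a row of $-\tilde p/\tilde q^2$, so $a=0$. The perturbation is therefore the split of a linearized solution for $p$, and it vanishes. This proves the claim.

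\medskip\noindent\textbf{Lower bounds.}
Let $X$ be uniform and independent of the other variables. Let $P(A=1)=1/2$, and use $\tilde p$ in the treated arm. In the control arm, let $V$ be uniform and independent of $U$. Give the split level $(u,\xi)$ probability $p_1(u)(1-\xi/2)/2$, and each unsplit level $u$ probability $p_1(u)$. Twin rows of $\tilde C$ are equal, so the third equation in \eqref{eq:crit} reduces to $p_1^\top C=0$. It holds at every critical point by \eqref{eq:margins}.

Set $\mu((u,\xi),v)=\xi\,y(u,v)$ with $|y|\le1$, and $\mu=0$ on unsplit rows. The value \eqref{eq:value} becomes
\[
\frac12\sum_{u\text{ split}}\ \sum_vp_1(u)r(v)\{1+C(u,v)\}y(u,v).
\]
For $y$ outside finitely many hyperplanes, matrices $C$ that differ in a split row give different values. If $C$ is small enough, Proposition \ref{prop:conv} places its value in $\cI(\bP)$, for small $\epsilon$ and large $B$.

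To obtain $N(3,L)\ge2$, take a generic $2\times2$ matrix $p$ near the uniform one and split its first row. The critical points $p$ and $p_1r^\top$ are distinct because $p$ has rank two. For the latter, $C\ne0$ and $p_1^\top C=0$, so the first row of $C$ is nonzero. For the bound on $N(K,K)$, take $p$ from Proposition \ref{prop:many} with $m=\lfloor(K-8)/16\rfloor$ and small $\zeta$, and split every row. The result has $16m+8\le K$ rows and $8m+4$ columns.
\end{proof}

The proof of Theorem \ref{thm:global} uses the following form of defensive forecasting.

\begin{lemma}\label{lem:forecast}
Let $\mathcal F$ be a uniformly bounded class of measurable functions with sup-norm entropy $O(\eta^{-d/\gamma})$, where $\gamma>d/2$. For each $n$, there is a rule that maps $(w_j,a_j,y_j)_{j<i}$ to a function $h_i$ with values in $[-1,1]$ such that, for every sequence with $a_i\in\{0,1\}$ and $|y_i|\le1$,
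\[
\sup_{f\in\mathcal F}\Big|\sum_{i=1}^na_if(w_i)\{y_i-h_i(w_i)\}\Big|\lesssim\sqrt n.
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal F=-\mathcal F$ and that its members are bounded by one. Differences of successive $2^{-k}$-nets give finite classes $\mathcal G_k$, bounded by $3\cdot2^{-k}$ and with $\log|\mathcal G_k|\lesssim2^{kd/\gamma}$, such that each $f\in\mathcal F$ equals $\sum_{k\ge1}g_k$ with $g_k\in\mathcal G_k$.

Run exponential weights on each $\mathcal G_k$, with gain $a_ig(w_i)\{y_i-h_i(w_i)\}$ for $g$ at round $i$. For any sequence of gains, the regret is $O(2^{-k}\sqrt{n\log|\mathcal G_k|})$ \citep[Theorem 2.2]{cbl06}. Let $F_i$ be the sum over $k$ of the weighted average of $\mathcal G_k$ before round $i$, and set $h_i=\operatorname{sign}F_i$. Then $a_iF_i(w_i)\{y_i-h_i(w_i)\}\le0$. The total gain of any $f$ is therefore at most the sum of the regrets, which is $O(\sqrt n\sum_k2^{-k(1-d/(2\gamma))})=O(\sqrt n)$.
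\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
\textbf{Part (a).} Label the levels of $U$ by $0$ and $1$. Put $s=p_1(1)-p_0(1)$, $\pi_1=\pi$, $\pi_0=\pi/(\pi-1)$ and $R=\pi(1-\rho)\omega$, suppressing the dependence on $x$. The numbers $a=1-\rho(1)$ and $b=\rho(0)-1$ have the sign of $s$, and $s=ab/(a+b)$, with $s=0$ if both vanish. This map is Lipschitz on $\{ab\ge0\}$. So each of $R$, $\pi s$, $\pi_0$ and $\pi_1$ is a Lipschitz function of the weights. As $P$ ranges over $\cM$, each ranges over a class to which Lemma \ref{lem:forecast} applies.

Process the observations in order, and run the following forecasters.
\begin{enumerate}[label=(\roman*)]
\item $h_i(u,v,x)$ forecasts $Y_i$, with $a_i=A_i$ and the class of $R$. Let $\tau_i(v,x)=\{h_i(1,v,x)-h_i(0,v,x)\}/2$.
\item $k_i(x)$ forecasts $\tau_i(V_i,X_i)$, with $a_i=A_i$ and the class of $\pi s$.
\item For $j\in\{0,1\}$, $l_i^j(x)$ forecasts $U_ik_i(X_i)$, with $a_i=I(A_i=j)$ and the class of $\pi_j$.
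\end{enumerate}
All these functions depend only on the first $i-1$ observations. Define
\[
\hat\Delta=\frac2n\sum_{i=1}^n\{l_i^1(X_i)-l_i^0(X_i)\}.
\]
Write $\approx$ for equality up to $O(\sqrt n)$ in $L^1(P^n)$, uniformly over $\cM$, and evaluate each summand at observation $i$. Then
\begin{align*}
n\Delta(P)&\approx\sum A_iRY_i\overset{*}{\approx}\sum A_iRh_i\approx2\sum A_i\pi s\tau_i\overset{*}{\approx}2\sum A_i\pi sk_i\\
&\approx2\sum\{A_i\pi_1-(1-A_i)\pi_0\}U_ik_i\overset{*}{\approx}2\sum\{A_i\pi_1l_i^1-(1-A_i)\pi_0l_i^0\}\approx n\hat\Delta.
\end{align*}
The starred steps follow from Lemma \ref{lem:forecast}. In each other step, the difference is a martingale with bounded increments. For the first step, this is the definition of $\Delta$. For the remaining three, the conditional means of both summands given the past and $X_i$ are, respectively,
\[
2s(X_i)\sum_vr(v\mid X_i)\tau_i(v,X_i),\qquad 2s(X_i)k_i(X_i),\qquad 2\{l_i^1(X_i)-l_i^0(X_i)\}.
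\]
This proves the upper bound.

For the lower bound, take the constant table with $\pi=2$, $p_1=(1/2,1/2)$, $p_0=(3/4,1/4)$, and $V$ uniform and independent of $(A,U)$. Let $Y\in\{-1,1\}$ have conditional mean either $0$ or $U/(4\sqrt n)$. The two values of $\Delta$ differ by $1/(16\sqrt n)$, and the Kullback--Leibler divergence between the samples is at most $1/16$. Le Cam's two-point inequality completes the proof.

\medskip\noindent\textbf{Part (b).}
Let $X$ be uniform and $\pi=2$. Let $p_1$ begin with $(1/4,1/4)$ and $p_0$ with $(1/8,3/8)$, and let both spread the remaining mass equally over the other levels. Let $r$ put mass $1/2$ on the first level and spread the rest equally. Put $f=(1,1,-1,\dots,-1)$ and $g=(1,-1,\dots,-1)$, so that $p_1^\top f=p_0^\top f=r^\top g=0$.

Take nonnegative rescaled copies $b_1,b_2,\dots$ of a smooth bump in the first coordinate of $x$, with disjoint supports of lengths of order $j^{-2}$, and with $\int b_j=\kappa2^{-j}$. For every $S\subset\mathbb N$, the function $b_S=\sum_{j\in S}b_j$ is infinitely differentiable. Each of its derivatives is $O(\kappa)$, uniformly in $S$. Let $\bP$ have mediator law $p_0r^\top$ in the control arm, and
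\[
p(u,v\mid x)=p_1(u)r(v)\{1+b_{\mathbb N}(x)f(u)g(v)\},\qquad \mu(u,v,x)=I(u=1)g(v).
\]
For small $\kappa$, this is a reference law with $t_x\ge1/(32KL)\ge5\epsilon$.

At each $x$, both $q=p$ and $q=p_1r^\top$ solve \eqref{eq:crit}, with $C=0$ and $C=b_{\mathbb N}(x)fg^\top$, respectively. Both give admissible weights by Proposition \ref{prop:conv}. Their contributions \eqref{eq:value} are $0$ and $b_{\mathbb N}(x)/8$. Use the second solution where $b_S>0$ and the first elsewhere. This gives
\[
\omega_S(u,v,x)=1/\{1+b_{\mathbb N\setminus S}(x)f(u)g(v)\},
\]
whose H\"older norm is $1+O(\kappa)\le B$. Hence $\cI(\bP)$ contains $(\kappa/8)\sum_{j\in S}2^{-j}$ for every $S$, and these numbers fill $J=[0,\kappa/8]$. The remaining claims follow from Theorem \ref{thm:lower} and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Fix a smooth density $\rho:[0,1]\to[1/2,3/2]$ that equals $1/2$ on $[0,1/4]$. Let $f_1,f_2,\dots$ be translated and dilated copies of one smooth function with compact support, sup norm one, integral zero, and nonzero first moment. Choose their supports to be disjoint subsets of $[0,1/4]$ with lengths of order $j^{-2}$. Then $m_j=\int uf_j(u)\,du$ satisfies $|m_j|\asymp j^{-4}$. Put $c_j=\kappa2^{-j}/m_j^2$, with $\kappa>0$ so small that $\sum_jc_j\le1/4$. For $S\subset\mathbb N$, define
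\[
C_S(u,v)=\sum_{j\in S}c_jf_j(u)f_j(v),\qquad q_S=1+C_{\mathbb N\setminus S},\qquad p=1+C_{\mathbb N}.
\]
Disjointness of the supports gives $q_S(1+C_S)=p$. Each derivative of $1/q_S$ is bounded uniformly in $S$.

Under $\bP$, let $X$ be uniform and independent of the other variables, and let $\pi=2$. Let the mediators have density $p$ in the treated arm and density $\rho(u)$ in the control arm. Let $Y\in\{-1,1\}$ have conditional mean $UV$.

For nonempty $S$, put $\nu=\sum_{j\in S}c_j$. Let $f$ equal each of $\pm\sqrt\nu f_j$ with probability $c_j/(2\nu)$, for $j\in S$. Consider the random treated and control densities
\[
q_S(u,v)\{1+f(u)\}\{1+f(v)\}\qquad\text{and}\qquad\rho(u)\{1+f(u)\}.
\]
Since $\int q_S(u,v)f(v)\,dv=0$ and $\int\rho f=0$, these are indeed densities, and both treated margins equal $1+f$. They lie in $[1/6,3]$, have weights $(2,\rho,1/q_S)$, and average to the densities of $\bP$.

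Draw $f$ independently on each of $M$ covariate cells of equal probability, keeping the rest of $\bP$ unchanged. Let $\cM_c$ consist of $\bP$ and all the resulting laws, over all $S$ and $M$. This gives (a). As in the proof of Theorem \ref{thm:lower}, the mixture law of the sample tends to $\bP^n$ in total variation as $M\to\infty$, and $\Delta$ converges in probability to
\[
\iint\{1-\rho(u)\}\{1+C_S(u,v)\}\,uv\,du\,dv=\Delta(\bP)+\frac\kappa2\sum_{j\in S}2^{-j}.
\]
Together with $\Delta(\bP)$, these values fill $J=[\Delta(\bP),\Delta(\bP)+\kappa/2]$. The argument for Theorem \ref{thm:lower}(a) and Fubini's theorem give (b).
\end{proof}

\end{document}
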